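\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\wb}{\bar{\mathbf{w}}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Minimax FADO: Deterministic Detection with\\ Optimal False-Alarm Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies online detectors which keep a ball of radius $\epsilon$ in
$\R^n$ and raise an alarm when a transaction falls outside it. Pelckmans showed
that his algorithm FADO, with tuning parameter $0<\tau<\frac12$, raises
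$O((\|\wb\|^2/\mu)^{2/(1-2\tau)})$ false alarms if all transactions lie within
$\epsilon-\mu$ of an unknown centre $\wb$. We determine the minimax number of
false alarms, and allow in addition for $p$ faults of arbitrary size and timing.
If $\|\wb\|\le R$, where $\mu\le R\le\infty$, this number is
\[
 \Theta\Big(n\ln\big(1+\kappa_R/n\big)+p\min\{n,\sqrt{\kappa_R}\}\Big),
 \qquad \kappa_R=\min\{\epsilon/\mu,\ R^2/\mu^2\},
\]
with universal constants, for all values of the parameters.

In high dimensions a simple recursive rule suffices. It takes $O(n)$ operations
per transaction, needs no knowledge of $\mu$, $p$ or $R$, and raises at most
$2\epsilon/\mu+24p\sqrt{\epsilon/\mu}$ alarms. For $p=0$, $R=\infty$ and
$n\ge2\epsilon/\mu$, no detector improves on its worst case by even one alarm.
\end{abstract}

\section{Introduction}

A detection rule which is to run indefinitely, on data produced partly by an
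opponent, needs a guarantee for every individual sequence. Pelckmans
\cite{pelckmans} proposed a model for such guarantees under the name
{\em deterministic detection}, and showed that a margin keeps the number of
false alarms finite. The question addressed here is how small this number can
be made.

We use the following terms. A {\em detector} is any deterministic rule of the
form of Alg.~(\ref{alg.ofd}), with no limit on memory or computation. It never
receives labels. For a {\em margin} $0<\mu\le\epsilon$ and an integer $p\ge0$,
the stream of {\em transactions} $\yv_1,\yv_2,\dots\in\R^n$ is assumed to admit
a centre $\wb$ such that, in the Euclidean norm,
\begin{equation}
 \|\yv_t-\wb\|\le\epsilon-\mu\quad\text{for all but at most $p$ indices $t$}.
 \label{eq.ass}
\end{equation}
Transactions which obey this inequality are {\em normal}, and the others are
{\em faults}. An alarm on a normal transaction is {\em false}. The case $p=0$ is
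called {\em realisable}.

\begin{algorithm}
\caption{Online detection with radius $\epsilon$}
\label{alg.ofd}
\begin{algorithmic}
\STATE Choose a centre $\wv_0\in\R^n$.
\FOR{$t=1,2,\dots$}
\STATE (1) Observe $\yv_t$, and raise an alarm if $\|\yv_t-\wv_{t-1}\|\ge\epsilon$.
\STATE (2) Choose $\wv_t$ as a function of $\yv_1,\dots,\yv_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Theorem 1 of \cite{pelckmans} bounds the number of alarms of the
perceptron-like detector FADO by $O((\|\wb\|^2/\mu)^{2/(1-2\tau)})$ in the
realisable case. Its extension to faults restricts their total squared
{\em size}. The experiments in \cite{pelckmans} suggest that only their
{\em number} should matter, and this gap is left open there.

Three other lines of work bear on the problem. Put $\kappa=\epsilon/\mu$.
The first concerns core-sets for smallest enclosing balls. The argument of
B\u{a}doiu and Clarkson \cite{bc03}, and its Frank--Wolfe versions
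\cite{yildirim,clarkson}, translate into $O(\kappa)$ alarms when $p=0$.
The second concerns cutting planes. The centre-of-gravity method
\cite{levin,newman} gives $O(n\ln(1+\kappa))$ alarms when $p=0$. Recently,
Obozov and Gasnikov \cite{og} proved matching bounds of the form
$n\ln(1+v/n)$, with $v$ the dimension-free complexity, for convex feasibility
and for Lipschitz convex or strongly convex minimisation. These bounds assume
that every answer of the oracle is valid.
The third concerns online optimisation with corrupted rounds
\cite{vanerven,pps,cai}, where the regret grows additively with the corruption.
A false alarm certifies a loss of $\mu$, while a fault can be a corruption of
order $\epsilon$. A direct application of these bounds therefore charges order
$\kappa$ alarms to each fault, even if $\wb$ is already known to within
$O(\epsilon)$.

Let $M$ be the smallest number of false alarms which a detector can guarantee
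on all streams satisfying (\ref{eq.ass}) with $\|\wb\|\le R$. Here
$\mu\le R\le\infty$; for $R<\mu$ the fixed centre $0$ gives $M=0$. Our main
result (Theorem~\ref{th.main}) is
\begin{equation}
 M=\Theta\Big(n\ln\Big(1+\frac{\kappa_R}{n}\Big)+p\min\{n,\sqrt{\kappa_R}\}\Big),
 \qquad \kappa_R=\min\Big\{\frac{\epsilon}{\mu},\frac{R^2}{\mu^2}\Big\}.
 \label{eq.main}
\end{equation}
Some consequences and refinements, stated for $R=\infty$, are as follows.
\begin{itemize}
\item {\em A fault costs $O(\sqrt\kappa)$ alarms}, whatever its size and
 whatever the dimension. A detector without tuning parameters achieves this at
 the computational cost of FADO (Theorem~\ref{th.rob}).
\item {\em The costs of learning and of faults add up.} This is delicate for
 $\sqrt\kappa\ll n\ll\kappa$, where the detector must learn as fast as a
 cutting-plane method and yet pay much less than $n$ per fault
 (Theorem~\ref{th.mid}). This is the main technical part of the paper.
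\item {\em The realisable problem has an exact value} in high dimensions, equal
 to $2\kappa-\ln\kappa+O(1)$ (Theorem~\ref{th.exact}). The upper bound rests on
 the recursion of \cite{bc03}; we show that no detector can beat it.
\end{itemize}
The first term of (\ref{eq.main}) has the same form as the bounds in \cite{og}.
The principal contribution is the joint dependence on $p$ and the other
parameters.

Section 2 analyses the recursive detector. Section 3 gives detectors which
profit from a small $n$ or $R$. Section 4 proves the lower bounds and the main
theorem, and Section 5 concludes.

\section{C-FADO: A Detector with a Counter}

By rescaling we take $\epsilon=1$, except where $\epsilon$ is written out. Define
\begin{equation}
 r=1-\mu,\qquad \beta=\sqrt{1-r^2},\qquad
 s(\wv)=\sqrt{\|\wv-\wb\|^2+\beta^2}.
 \label{eq.s}
\end{equation}
Then $\beta^2=(2\kappa-1)/\kappa^2$, so that $1\le1/\beta\le\sqrt\kappa$. The
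function $s$ is convex, $1$-Lipschitz and at least $\beta$. We write $m_t$ for
the number of all alarms, true or false, up to time $t$. All our upper bounds
hold for $m_t$. Further, $B(\cv,\rho)$ is a closed ball and $(x)_+=\max(x,0)$.

The detector C-FADO is given in Alg.~(\ref{alg.c}). It uses the gains
\begin{equation}
 \gamma_0=1,\qquad \gamma_{k+1}=\gamma_k-\tfrac12\gamma_k^2,
 \label{eq.gain}
\end{equation}
indexed by a counter $k$ which can move in both directions. The counter is
inspired by the majority vote of Boyer and Moore \cite{boyer}. It lets the
detector abandon a centre which was planted far away by a fault.

\begin{algorithm}
\caption{C-FADO($\epsilon$)}
\label{alg.c}
\begin{algorithmic}
\STATE Set $\wv=0$ and $k=0$.
\FOR{each transaction $\yv$ which raises an alarm, $\|\yv-\wv\|\ge\epsilon$,}
\IF{$k=0$ or $\|\yv-\wv\|\le3\epsilon$}
\STATE {\em Advance:} $\wv\leftarrow\wv+\gamma_k(\yv-\wv)$, then $k\leftarrow k+1$.
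\ELSE
\STATE {\em Retreat:} $k\leftarrow k-1$, leaving $\wv$ as it is.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis has three steps.
\begin{enumerate}
\item Without faults, $s(\wv)^2$ stays below $2\gamma_k$, and this is best possible.
\item With faults, a potential measures the excess over this bound.
\item The same potential controls $\|\wv-\wb\|$, and hence the power of detection.
\end{enumerate}

\subsection{Realisable case}

Let $a_k=1/\gamma_k$, and let $N(\kappa)$ be the number of indices $k\ge0$ with
$a_k\le\kappa$. The sequence $a_k$ begins $1,2,\frac83,\frac{128}{39}$.
Note that (\ref{eq.gain}) can be written as
\begin{equation}
 2\gamma_{k+1}=1-(1-\gamma_k)^2=(1-\gamma_k)\,2\gamma_k+\gamma_k^2 .
 \label{eq.id}
\end{equation}

\begin{Lemma}\label{lm.gain}
One has $a_k\ge1+k/2$ for $k\ge0$, and $\frac12\le a_{k+1}-a_k\le\frac23$ for
$k\ge1$. Moreover $N(\kappa)\le2\kappa-1$ and $N(\kappa)=2\kappa-\ln\kappa+O(1)$.
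\end{Lemma}
\begin{proof}
By (\ref{eq.gain}), $a_{k+1}-a_k=1/(2-\gamma_k)$, and $0<\gamma_k\le\frac12$ for
$k\ge1$. This gives the inequalities. Next,
$a_{k+1}-a_k=\frac12+\frac14\gamma_k+O(\gamma_k^2)$. Summing with
$\gamma_k\le2/(k+2)$ gives $a_k=k/2+O(\ln k)$, so
$\gamma_k=2/k+O(k^{-2}\ln k)$. Summing again gives $2a_k=k+\ln k+O(1)$. The last
claim follows as $a_{N-1}\le\kappa<a_N$ for $N=N(\kappa)$.
\end{proof}

\begin{Lemma}\label{lm.step}
Let $\yv$ be normal with $\|\yv-\wv\|\ge1$, and let $\wv'=\wv+\gamma(\yv-\wv)$
with $0\le\gamma\le1$. Then $s(\wv')^2\le(1-\gamma)s(\wv)^2+\gamma^2$.
\end{Lemma}
\begin{proof}
Add $\beta^2$ to both sides of the identity
\[
 \|\wv'-\wb\|^2=(1-\gamma)\|\wv-\wb\|^2+\gamma\|\yv-\wb\|^2
 -\gamma(1-\gamma)\|\yv-\wv\|^2,
\]
and use $\|\yv-\wb\|^2+\beta^2\le1\le\|\yv-\wv\|^2$.
\end{proof}

\begin{Theorem}\label{th.exact}
Let $p=0$ and $R=\infty$. Then C-FADO raises at most $N(\kappa)$ alarms, while
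every detector can be forced to raise $\min\{n+1,N(\kappa)\}$ false alarms. In
particular, $M=N(\kappa)$ whenever $n\ge N(\kappa)-1$.
\end{Theorem}
\begin{proof}
The first alarm moves $\wv$ to a normal transaction. From then on $\wv$ stays in
$B(\wb,r)$, so there are no retreats. By Lemma~\ref{lm.step}, (\ref{eq.id}) and
induction, $s(\wv)^2\le2\gamma_m$ after $m\ge1$ alarms. Hence
$1-r^2\le1-(1-\gamma_{m-1})^2$. This says $\gamma_{m-1}\ge\mu$, or
$m\le N(\kappa)$.

Now fix any detector. For $k=1,\dots,n+1$ we force $k$ alarms in such a way that
$\yv_1,\dots,\yv_k$ and a point $\cv_k$ lie in an affine subspace of dimension
$k-1$, and $\|\yv_i-\cv_k\|=1-\gamma_{k-1}$ for all $i\le k$. To start, let
$\yv_1=\cv_1$ be any point at distance $1$ from $\wv_0$. Given the claim for
$k\le n$, take a unit vector $\uv$ orthogonal to the subspace, with its sign
chosen so that $\uv^T(\cv_k-\wv_k)\ge0$. Put
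\[
 \yv_{k+1}=\cv_k+\uv,\qquad \cv_{k+1}=\cv_k+\gamma_k\uv .
\]
Then $\uv^T(\yv_{k+1}-\wv_k)\ge1$, so an alarm is raised. Also
$\|\yv_{k+1}-\cv_{k+1}\|=1-\gamma_k$, and for $i\le k$, by (\ref{eq.id}),
\[
 \|\yv_i-\cv_{k+1}\|^2=(1-\gamma_{k-1})^2+\gamma_k^2=(1-\gamma_k)^2 .
\]
Stop at $k=\min\{n+1,N(\kappa)\}$. Then $1-\gamma_{k-1}\le r$, so $\wb=\cv_k$
makes all transactions normal.
\end{proof}

\subsection{Robustness to arbitrary faults}

Put $\theta_k=\sqrt{2\gamma_k}$ and $\hat s=\min\{s(\wv),4\}$. Define the
potential by $\Delta=0$ if $k=0$, and
\begin{equation}
 \Delta=a_k(\hat s-\theta_k)_+=\big(a_k\hat s-\sqrt{2a_k}\big)_+
 \qquad\text{if }k\ge1 .
 \label{eq.pot}
\end{equation}
Note that $\theta_k\le\theta_1=1$ for $k\ge1$.

\begin{Lemma}\label{lm.pot}
Suppose that C-FADO has so far made $p_1$ advances on faults and $q$ retreats on
normal transactions. Then $0\le\Delta\le6p_1-q/2$.
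\end{Lemma}
\begin{proof}
Initially $\Delta=0$. There are four kinds of update; primes denote values
after the update.

{\em An advance on a normal transaction gives $\Delta'\le\Delta$.}
If $k=0$ then $s(\wv')\le1$ and $\Delta'=0$. If $k\ge1$ then
$s(\wv)^2\le(3+r)^2+1-r^2\le16$, so $\hat s=s(\wv)$. The function
$f(x)=\sqrt{(1-\gamma_k)x^2+\gamma_k^2}$ is increasing on $x\ge0$, with
Lipschitz constant $\sqrt{1-\gamma_k}\le1-\gamma_k/2=a_k/a_{k+1}$. By
(\ref{eq.id}), $f(\theta_k)=\theta_{k+1}$. Lemma~\ref{lm.step} now gives
\[
 \Delta'\le a_{k+1}\big(f(\hat s)-f(\theta_k)\big)_+\le a_k(\hat s-\theta_k)_+ .
\]

{\em An advance on a fault gives $\Delta'\le\Delta+6$.}
If $k=0$ then $\Delta'\le2(4-1)$. If $k\ge1$ then $\wv$ moves by at most
$3\gamma_k$, so
\[
 a_{k+1}\hat s'-a_k\hat s=(a_{k+1}-a_k)\hat s'+a_k(\hat s'-\hat s)
 \le\tfrac23\cdot4+3<6,
\]
while the subtracted term $\sqrt{2a_k}$ in (\ref{eq.pot}) grows.

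{\em A retreat on a fault gives $\Delta'\le\Delta$.}
This is clear for $k=1$. Otherwise $\hat s$ is unchanged, $a_{k-1}<a_k$ and
$\theta_{k-1}>\theta_k$.

{\em A retreat on a normal transaction gives $\Delta'\le\Delta-\frac12$.}
Here $\|\wv-\wb\|>3-r$, so $\hat s\ge2$. If $k=1$ then $\Delta\ge2$ and
$\Delta'=0$. If $k\ge2$ then
$\Delta-\Delta'\ge(a_k-a_{k-1})(\hat s-\theta_{k-1})\ge\frac12$.
\end{proof}

\begin{Theorem}\label{th.rob}
On every stream satisfying (\ref{eq.ass}), C-FADO has
\begin{equation}
 m_t\le\frac{2\epsilon}{\mu}+24\,p\sqrt{\frac{\epsilon}{\mu}}\qquad\forall t.
 \label{eq.rob}
\end{equation}
\end{Theorem}

The bound involves neither $n$, nor $\|\wb\|$, nor the size of the faults. Its
shape $\beta^{-2}+p\beta^{-1}$ is familiar from the hinge-loss bound for a
perceptron with margin $\beta$ on bounded, labelled data (see \cite{cbl}). The
curvature of the ball thus turns the margin $\mu$ into an effective margin of
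order $\sqrt\mu$.

\begin{proof}
Let $p_1$ and $q$ be as in Lemma~\ref{lm.pot}, and let $p_2$ count the retreats
on faults. Then $p_1+p_2\le p$ and
\begin{equation}
 m_t=k+2q+2p_2 .
 \label{eq.count}
\end{equation}
If $k\ge1$, then $\hat s\ge\beta$ and the arithmetic-geometric mean inequality give
\[
 a_k\beta\le\sqrt{2a_k}+\Delta\le\frac{a_k\beta}{2}+\frac1\beta+\Delta .
\]
Since $k\le2a_k-2$ and $4/\beta^2=4\kappa^2/(2\kappa-1)\le2\kappa+2$, we obtain
$k\le2\kappa+4\Delta/\beta$. This also holds for $k=0$. By Lemma~\ref{lm.pot}
and $1\le1/\beta\le\sqrt\kappa$,
\[
 m_t\le2\kappa+\frac{24p_1-2q}{\beta}+2q+2p_2\le2\kappa+24p\sqrt\kappa .
 \qedhere
\]
\end{proof}

\subsection{Power of C-FADO}

\begin{Theorem}\label{th.power}
Assume (\ref{eq.ass}). If C-FADO has raised $m_t\ge\max\{1,48p\}$ alarms, then
\begin{equation}
 s(\wv_t)\le\delta_t:=\sqrt{\frac{8}{m_t}}+\frac{24p}{m_t}.
 \label{eq.power}
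\end{equation}
In particular, $\yv_{t+1}$ is flagged whenever
$\|\yv_{t+1}-\wb\|\ge(1+\delta_t)\epsilon$.
\end{Theorem}
\begin{proof}
Lemma~\ref{lm.pot} gives $q\le12p_1$. So (\ref{eq.count}) yields
$k\ge m_t-24p\ge m_t/2>0$, and $\gamma_k\le2/k\le4/m_t$. By (\ref{eq.pot}),
$\hat s\le\sqrt{2\gamma_k}+6p\gamma_k\le\delta_t$. As $\delta_t<4$, we have
$\hat s=s(\wv_t)$. The last claim is the triangle inequality.
\end{proof}

\section{Exploiting the Dimension and the Size of the Centre}

The next two detectors are given the number $p$. Both begin with a
{\em warm-up}, which runs C-FADO until it has raised
$m^\star=\lceil288n+144p\sqrt n\,\rceil$ alarms. If this ever happens, then by
Theorem~\ref{th.power} its centre $\bv_0$ satisfies
\begin{equation}
 \beta\le s(\bv_0)\le\rho_0:=\frac{1}{3\sqrt n},
 \qquad\text{and hence}\quad\kappa\ge9n .
 \label{eq.warm}
\end{equation}
We need one external result, namely Gr\"unbaum's inequality \cite{grunbaum} in
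its log-concave form \cite{lv}.

\begin{Lemma}\label{lm.gr}
Under a log-concave probability density on $\R^d$, every closed half-space which
contains the centroid has probability at least $1/e$.
\end{Lemma}

\subsection{Intermediate dimensions}

As in the work of Paes Leme, Podimata and Schneider \cite{pps}, we keep a
log-concave density on candidate centres and play its centroid. The difficulty
is to decide how hard an alarm should penalise the candidates it contradicts.
With a penalty of slope $1/\mu$ throughout, a fault can cost
$\|\wv-\wb\|/\mu$, which is too much. We use a slope of order $\rho^{-2}$, where
$\rho$ is a certified bound on $\|\wv-\wb\|$ up to a constant factor. A fault
then costs $O(1/\rho)$, and $\rho$ never falls below $\beta$. The certificate
comes from comparing two integrals.

For each {\em level} $j\ge0$ set
\begin{equation}
 \rho_j=2^{-j}\rho_0,\qquad \sigma_j=\frac{\rho_j^2}{16},\qquad
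 \lambda_j=n+1+\frac{80p}{\rho_j}.
\end{equation}
The detector holds a convex body $V$. For the $i$th alarm after the warm-up it
stores a point $\zv_i$ and the current level $j_i$. With
$g_i(\cv)=\|\cv-\zv_i\|^2-1$ and $\nu\ge0$, define
\begin{equation}
 L(\cv,\nu)=\sum_i\frac{(g_i(\cv)+\nu)_+}{\sigma_{j_i}},\qquad
 Z(\nu)=\int_Ve^{-L(\cv,\nu)}\,d\cv,
\end{equation}
where the sum runs over the alarms stored so far. Let $P_\nu$ be the
distribution on $V$ with density $e^{-L(\cdot,\nu)}/Z(\nu)$. It is log-concave.
The detector M-FADO (`multiscale') is given in Alg.~(\ref{alg.m}).

\begin{algorithm}
\caption{M-FADO($p$), for $\epsilon=1$}
\label{alg.m}
\begin{algorithmic}
\STATE Run the warm-up. Set $j=0$ and $V=B(\bv_0,2\rho_0)$.
\FOR{$i=1,2,\dots$}
\STATE (1) While $Z(\sigma_j)<e^{-\lambda_j}Z(0)$: let $\bv_{j+1}$ be the
 centroid of $P_0$, set $V\leftarrow V\cap B(\bv_{j+1},2\rho_{j+1})$, and then
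 $j\leftarrow j+1$.
\STATE (2) Let $\wv$ be the centroid of $P_{\sigma_j}$. Use this centre until
 some $\yv$ raises an alarm.
\STATE (3) Store $\zv_i=\wv+(\yv-\wv)/\|\yv-\wv\|$ and $j_i=j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm is well defined on every stream. Indeed, $V$ keeps a non-empty
interior since centroids are interior points. The loop in step (1) ends since
$Z(\sigma_j)/Z(0)\ge\exp(-\sigma_j\sum_i1/\sigma_{j_i})$, which tends to $1$ as
$j$ grows.

\begin{Lemma}\label{lm.loss}
Assume (\ref{eq.ass}), and suppose $s(\bv_l)\le\rho_l$ for all $l\le j$. Then,
throughout level $j$,
\[
 B(\wb,\rho_j)\subseteq V,\qquad \|\zv_i-\wb\|\le2\ \ \forall i,\qquad
 L(\wb,\beta^2)\le\frac{160p}{\rho_j}.
\]
\end{Lemma}
\begin{proof}
The first claim holds as $V=\bigcap_{l\le j}B(\bv_l,2\rho_l)$. Consider the
$i$th alarm, raised by $\yv$ against the centre $\wv$ at level $l\le j$. Since
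$\wv\in B(\bv_l,2\rho_l)$, we have $D:=\|\wv-\wb\|\le3\rho_l\le1$. This gives
the second claim.

Write $\yv=\wv+\alpha\vv$ with $\|\vv\|=1$ and $\alpha\ge1$, so that
$g_i(\wb)=D^2-2\vv^T(\wb-\wv)$. If $\yv$ is normal, then expanding
$\|\yv-\wb\|^2\le r^2$ gives
\[
 2\vv^T(\wb-\wv)\ge\alpha+\frac{D^2-r^2}{\alpha}\ge1+D^2-r^2 .
\]
The last step holds as the difference is $(\alpha-1)(1-(D^2-r^2)/\alpha)\ge0$.
Thus $g_i(\wb)\le-\beta^2$, and the alarm contributes nothing to
$L(\wb,\beta^2)$. If $\yv$ is a fault, then
$g_i(\wb)+\beta^2\le3D+\rho_l^2\le10\rho_l$, and it contributes at most
$160/\rho_l\le160/\rho_j$.
\end{proof}

The next lemma shows that faults cannot fool the test in step (1).

\begin{Lemma}[Certificate]\label{lm.cert}
Assume (\ref{eq.ass}). Then $s(\bv_j)\le\rho_j$ for every level $j$ which is
reached. In particular $\rho_j\ge\beta$.
\end{Lemma}
\begin{proof}
For $j=0$ this is (\ref{eq.warm}). Suppose it holds up to level $j$, and
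consider the moment at which $\bv_{j+1}$ is computed. Let
$A=\{\cv\in\R^n:s(\cv)>\rho_{j+1}\}$. For $\cv\in A\cap V$, the midpoint
$\cv'=(\cv+\wb)/2$ lies in $V$ by Lemma~\ref{lm.loss}. Since
$\|\cv-\wb\|^2+\beta^2>\rho_{j+1}^2=4\sigma_j$, we have for every $i$
\begin{align*}
 g_i(\cv')+\sigma_j
 &=\tfrac12g_i(\cv)+\tfrac12g_i(\wb)-\tfrac14\|\cv-\wb\|^2+\sigma_j\\
 &\le\tfrac12g_i(\cv)+\tfrac12\big(g_i(\wb)+\beta^2\big).
\end{align*}
Take positive parts, divide by $\sigma_{j_i}$ and sum. By Lemma~\ref{lm.loss}
and $L\ge0$,
\[
 L(\cv',\sigma_j)\le\tfrac12L(\cv,0)+\tfrac12L(\wb,\beta^2)
 \le L(\cv,0)+80p/\rho_j .
\]
The map $\cv\mapsto\cv'$ multiplies volumes by $2^{-n}$, so
\[
 Z(\sigma_j)\ge2^{-n}e^{-80p/\rho_j}\,Z(0)\,P_0(A).
\]
As $Z(\sigma_j)<e^{-\lambda_j}Z(0)$, it follows that
$P_0(A)<2^ne^{-n-1}<1/e$. The complement of $A$ is therefore non-empty, and it
is closed and convex. If $\bv_{j+1}$ were in $A$, then $A$ would contain a closed
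half-space containing $\bv_{j+1}$. This contradicts Lemma~\ref{lm.gr}.
\end{proof}

\begin{Theorem}\label{th.mid}
On every stream satisfying (\ref{eq.ass}), M-FADO($p$) has
\begin{equation}
 m_t=O\big(n\ln(1+\kappa/n)+p\sqrt\kappa\big)\qquad\forall t.
\end{equation}
\end{Theorem}

Note that the algorithm does not use the value of $\mu$.

\begin{proof}
If $\kappa<9n$, the warm-up never ends by (\ref{eq.warm}). Then
Theorem~\ref{th.rob} gives the claim, because $\kappa=O(n\ln(1+\kappa/n))$ in
this range. Let $\kappa\ge9n$. The warm-up costs at most
$m^\star=O(n+p\sqrt\kappa)$ alarms. Consider any later moment. Let $J$ be the
current level, $q_j$ the number of alarms stored at level $j$, and
$m=\sum_{j\le J}q_j$. We bound the current value of $Z(0)$ from both sides.

{\em Upper bound.} For an alarm at level $j$, with centre $\wv$ and
$\zv_i=\wv+\vv$, one has $g_i(\cv)=\|\cv-\wv\|^2-2\vv^T(\cv-\wv)$. So the new
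term of $L(\cv,\sigma_j)$ is at least $1$ on the half-space
$\vv^T(\cv-\wv)\le0$, and it is non-negative everywhere. By Lemma~\ref{lm.gr},
the alarm multiplies $Z(\sigma_j)$ by at most
\[
 1-e^{-1}(1-e^{-1})<e^{-1/4}.
\]
Let $U_j$ be the value of $Z(0)$ on entering level $j$, and $U_{J+1}$ its current
value. On entering level $j$ one has $Z(\sigma_j)\le U_j$. If $q_j\ge1$, then
just before the last of these $q_j$ alarms the loop in step (1) had ended, so
that $Z(0)\le e^{\lambda_j}Z(\sigma_j)$. Since $Z(0)$ never increases,
\[
 U_{j+1}\le e^{\lambda_j-(q_j-1)/4}\,U_j .
\]
This is trivially true for $q_j=0$ as well. Multiply over $j$ and use
$\sum_{j\le J}1/\rho_j\le2/\rho_J\le2/\beta$, by Lemma~\ref{lm.cert}. This gives
\begin{equation}
 Z(0)\le\vol B(0,2\rho_0)\,
 \exp\Big((J+1)\big(n+\tfrac54\big)+\frac{160p}{\beta}-\frac m4\Big).
 \label{eq.up}
\end{equation}

{\em Lower bound.} Let $h=\sqrt n\,\beta^2/256$. By (\ref{eq.warm}) and
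Lemma~\ref{lm.cert}, $h\le\beta\le\rho_J$, so $B(\wb,h)\subseteq V$. Let $\xi$ be
uniform on $B(0,h)$. Then
\[
 g_i(\wb+\xi)\le g_i(\wb)+\beta^2+2(\wb-\zv_i)^T\xi .
\]
By symmetry and Cauchy--Schwarz,
$\E(2\xv^T\xi)_+=\E|\xv^T\xi|\le\|\xv\|h/\sqrt n$ for every $\xv$. Using
Lemma~\ref{lm.loss} and $\sigma_{j_i}\ge\beta^2/16$, we find
\[
 \E\,L(\wb+\xi,0)\le L(\wb,\beta^2)+m\cdot\frac{2h}{\sqrt n}\cdot\frac{16}{\beta^2}
 \le\frac{160p}{\beta}+\frac m8 .
\]
Jensen's inequality yields
\begin{equation}
 Z(0)\ge\vol B(0,h)\,\exp\Big(-\frac{160p}{\beta}-\frac m8\Big).
 \label{eq.low}
\end{equation}

Comparing (\ref{eq.up}) with (\ref{eq.low}) gives
\[
 \frac m8\le n\ln\frac{512}{3n\beta^2}+(J+1)\big(n+\tfrac54\big)+\frac{320p}{\beta}.
\]
Finally $\beta^{-2}\le\kappa$ and $4^J\le\rho_0^2/\beta^2\le\kappa/(9n)$, which
proves the theorem.
\end{proof}

\subsection{Low dimensions}

For $n<\sqrt\kappa$ a fault should cost only $O(n)$ alarms. Curvature plays no
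role here after the warm-up, and a softened centre-of-gravity method suffices.

For a convex body $S\subset\R^n$, let
$C(S)=\{(\alpha\cv,\alpha):\cv\in S,\ 0\le\alpha\le1\}\subset\R^{n+1}$. After
the warm-up, set $K=C(B(\bv_0,1))$. If $(\xv^*,\alpha^*)$ is the centroid of $K$,
use the centre $\wv=\xv^*/\alpha^*$. When $\yv$ raises an alarm, put
$\vv=(\yv-\wv)/\|\yv-\wv\|$ and $\ell(\xv,\alpha)=\vv^T(\alpha\wv-\xv)$, and
replace $K$ by
\begin{equation}
 K'=\operatorname{conv}\Big(\tfrac12K\ \cup\ \big(K\cap\{\ell\le0\}\big)\Big).
 \label{eq.cut}
\end{equation}
Each $K$ is a convex body containing the origin, so $K'\subseteq K$.

\begin{Lemma}\label{lm.lowdim}
Under (\ref{eq.ass}), this detector raises $O(n(1+p+\ln\kappa))$ alarms.
\end{Lemma}
\begin{proof}
The warm-up costs $O(n+pn)$ alarms. We first show that each later alarm removes
a fixed fraction of the volume. The linear form $\ell$ is non-zero and vanishes
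at the centroid of $K$, so $H=\max_K\ell>0$. Shrink $K\cap\{\ell\ge0\}$ by the
factor $n/(n+1)$ towards a point of $K$ where $\ell=H$. The image lies in
$E=K\cap\{\ell\ge H/(n+1)\}$. So Lemma~\ref{lm.gr} gives
\[
 \vol E\ge\frac1e\Big(\frac{n}{n+1}\Big)^{n+1}\vol K\ge\frac{\vol K}{4e}.
\]
Let $\Phi(\zv)=\inf\{a>0:\zv\in aK\}$ be the gauge of $K$. The function
$\Phi+(\ell)_+/H$ is convex and positively homogeneous. It is at most $1$ on both
sets in (\ref{eq.cut}), and hence on $K'$. Thus, if a ray from the origin meets
$K$ in the segment $[0,\zv]$, it meets $K'$ within
$[0,\zv/(1+(\ell(\zv))_+/H)]$. Every such segment which meets $E$ is shortened
by a factor of at least $1+1/(n+1)$. As $(1+1/(n+1))^{n+1}\ge2$, the union of
these segments loses at least half of its volume. Therefore
$\vol K'\le(1-1/(8e))\vol K$.

Now let $C^*=C(B(\wb,\mu))$. By (\ref{eq.warm}), $\|\wb-\bv_0\|\le\frac13$ and
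$\mu\le\frac19$, so initially $C^*\subseteq K$. An alarm on a normal $\yv$ has
\begin{equation}
 \vv^T(\wb-\wv)=\|\yv-\wv\|-\vv^T(\yv-\wb)\ge\mu,
 \label{eq.sep}
\end{equation}
so that $\ell\le0$ on $C^*$. An alarm on a fault retains $\frac12K$. Hence
$2^{-p}C^*\subseteq K$ at all times. After $m$ such alarms, comparing volumes
gives $2^{-p(n+1)}\kappa^{-n}\le e^{-m/(8e)}$.
\end{proof}

\subsection{A known bound on $\|\wb\|$}

The bound in \cite{pelckmans} does not involve $\epsilon$, which matters when
$\wb$ is close to the origin. The following reduction covers that case.

\begin{Lemma}\label{lm.red}
Let $\mu\le R<\infty$ and $\epsilon'=9R^2/\mu$. Suppose that a detector
$\mathcal D$ of radius $\epsilon'$ raises at most $m$ alarms on every stream with
margin $\mu/2$ and at most $p$ faults. Then some detector of radius $\epsilon$
raises at most $m$ alarms on every stream satisfying (\ref{eq.ass}) with
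$\|\wb\|\le R$.
\end{Lemma}
\begin{proof}
We feed $\mathcal D$ artificial transactions $\yv'=\xv+\epsilon'\vv$. Let $\wv$
be its current centre. If $\|\wv\|>2R$, take at once $\vv=-\wv/\|\wv\|$ and
$\xv=-2R\vv$. Otherwise use the centre $\wv$ on the real stream until some $\yv$
raises an alarm, and take $\vv=(\yv-\wv)/\|\yv-\wv\|$ and $\xv=\wv$.

In both cases $\yv'$ raises an alarm in $\mathcal D$, and $\|\xv-\wb\|\le3R$.
Unless $\yv'$ stems from a real fault, $\vv^T(\wb-\xv)\ge\mu$. This follows from
$R\ge\mu$ in the first case and from (\ref{eq.sep}) in the second. Then
\[
 \|\yv'-\wb\|^2\le\epsilon'^2-2\epsilon'\mu+9R^2
 =\epsilon'^2-\epsilon'\mu\le(\epsilon'-\mu/2)^2 .
\]
So at most $m$ artificial transactions are ever produced, and every real alarm
produces one.
\end{proof}

\section{Lower Bounds and the Minimax Theorem}

We again take $\epsilon=1$, and put
$R_0=\mu\sqrt{\kappa_R}=\min\{R,\sqrt\mu\}$. Both constructions use transactions
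$\yv=\bv+\uv$ with $\|\uv\|=1$. Such a transaction raises an alarm against the
centre $\wv$ if $\uv^T(\bv-\wv)\ge0$. It is normal if
\begin{equation}
 \|\wb-\bv\|\le R_0\quad\text{and}\quad\uv^T(\wb-\bv)\ge\tfrac32\mu,
 \label{eq.normal}
\end{equation}
for then $\|\yv-\wb\|^2\le1-3\mu+\mu\le r^2$. The first construction uses the
regular simplex, which is also the extremal example for core-sets \cite{bc08}.
The second adapts the nested boxes of oracle complexity \cite{ny,og}.

\begin{Lemma}\label{lm.simplex}
$M\ge\frac13(p+1)\min\{n,\sqrt{\kappa_R}\}$, and $M\ge1$.
\end{Lemma}
\begin{proof}
Let $d=\max\{1,\min\{n,\lfloor\frac23\sqrt{\kappa_R}\rfloor\}\}$, so that
$d\ge\frac13\min\{n,\sqrt{\kappa_R}\}$. Take unit vectors
$\uv_0,\dots,\uv_d\in\R^n$ with sum $0$ and $\uv_i^T\uv_j=-1/d$ for $i\ne j$.
Against any centre $\wv$, present a vertex $\uv_i$ with $\uv_i^T\wv\le0$. It
raises an alarm. After $(p+1)(d+1)-1$ steps, some vertex $\uv_i$ has been used
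at most $p$ times.

If $d\ge2$, choose $\wb=-R_0\uv_i$. Then $\uv_j^T\wb=R_0/d\ge\frac32\mu$ for
$j\ne i$, so these vertices are normal by (\ref{eq.normal}) with $\bv=0$. If
$d=1$, choose $\wb=-\mu\uv_i$, which is at distance $r$ from the other vertex. In
both cases $\|\wb\|\le R$, there are at most $p$ faults, and at least $(p+1)d$
alarms are false.
\end{proof}

\begin{Lemma}\label{lm.box}
$M\ge\frac1{18}\,n\ln(1+\kappa_R/n)$.
\end{Lemma}
\begin{proof}
Since $n\ln(1+\kappa_R/n)\le\kappa_R$ and $M\ge1$, we may assume $\kappa_R\ge9$.
Let $d=\min\{n,\lfloor\kappa_R/9\rfloor\}$ and $h_0=R_0/\sqrt d\ge3\mu$. We keep
a box $Q$ of candidates for $\wb$, initially
$[-h_0,h_0]^d\times\{0\}^{n-d}\subseteq B(0,R_0)$.

A {\em sweep} starts when $Q$ is a cube of half-side $h\ge3\mu$, and treats the
coordinates $i=1,\dots,d$ in turn. Let $\bv$ be the midpoint of $Q$ and $\wv$ the
centre of the detector. Choose $\uv=\pm\mathbf e_i$ with $\uv^T(\bv-\wv)\ge0$,
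present $\yv=\bv+\uv$, and replace $Q$ by $\{\cv\in Q:\uv^T(\cv-\bv)\ge h/2\}$.
An alarm is raised. By (\ref{eq.normal}), $\yv$ is normal for every $\wb$ in the
new box. After the sweep, $Q$ is a cube of half-side $h/4$.

Let $S\ge1$ be the number of sweeps made until $4^{-S}h_0<3\mu$. Any $\wb$ in the
final box makes all $dS$ alarms false. If $d<n$, then $dS\ge\kappa_R/18$, which
suffices. If $d=n$, then $1+\kappa_R/n\le1+9\cdot16^S\le e^{5S}$, so
$dS\ge\frac15n\ln(1+\kappa_R/n)$.
\end{proof}

\begin{Theorem}[Minimax number of false alarms]\label{th.main}
Let $F(x)=n\ln(1+x/n)+p\min\{n,\sqrt x\}$. There is a universal constant $C$ such
that for all $n\ge1$, $p\ge0$, $0<\mu\le\epsilon$ and $\mu\le R\le\infty$,
\begin{equation}
 \frac1{21}\,F(\kappa_R)\ \le\ M\ \le\ C\,F(\kappa_R),
 \qquad\kappa_R=\min\Big\{\frac\epsilon\mu,\frac{R^2}{\mu^2}\Big\}.
\end{equation}
The upper bound holds for the total number of alarms as well.
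\end{Theorem}
\begin{proof}
Lemmas~\ref{lm.simplex} and~\ref{lm.box} give $F(\kappa_R)\le18M+3M$.

If $n\ge\sqrt\kappa$, Theorem~\ref{th.mid} gives $O(F(\kappa))$ alarms. If
$n<\sqrt\kappa$, then $1+\kappa/n\ge\max\{2,\sqrt\kappa\}$, and
Lemma~\ref{lm.lowdim} gives $O(F(\kappa))$ alarms. This settles the case
$\kappa_R=\kappa$. Otherwise, use these detectors as $\mathcal D$ in
Lemma~\ref{lm.red}. Their ratio of radius to margin is then
$18R^2/\mu^2=18\kappa_R$, and $F(18\kappa_R)\le18F(\kappa_R)$.
\end{proof}

Two remarks relate this to \cite{pelckmans}.
\begin{itemize}
\item For $p=0$ the theorem gives $O(\min\{\epsilon/\mu,R^2/\mu^2\})$ alarms in
 every dimension, in place of $O((R^2/\mu)^{2/(1-2\tau)})$. For fixed $n$ the
 dependence on $1/\mu$ is logarithmic.
\item Lemma~\ref{lm.red} needs $R$ and $\mu$, whereas FADO does not. If they are
 unknown, one can let FADO and C-FADO take turns, switching at each alarm. Each
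 sees a subsequence which again satisfies (\ref{eq.ass}). The combination
 therefore raises at most one alarm more than twice the smaller of their two
 bounds.
\end{itemize}

\section{Conclusions}

The number of false alarms of a deterministic detector with a given radius is
now known up to a universal constant, jointly in the dimension, the margin, the
norm of the centre and the number of faults. The size of the faults is
immaterial. In high dimensions and with an unrestricted centre, a recursion with
one counter attains this number, and in the realisable case it does so exactly.

The detectors of Sections 3.1 and 3.2 are given $p$ and use exact centroids, and
we make no claim about their running time. It would be of interest to attain
(\ref{eq.main}) in all dimensions with a fast detector which knows none of the
parameters. Other directions are the exact value of $M$ for $p>0$, an unknown
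radius, and a centre which moves over time.

\end{document}
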